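# MARTINGALES OF CONVEX SETS AND CONVEX INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex subset of a separable Banach space $X$. We prove that Lévy's martingale theorem holds in the Mosco sense for all integrably bounded random closed convex subsets of $K$ if and only if the bounded subsets of $K$ are weakly metrizable. We also determine the sets $K$ in which it holds in the slice topology, and those in which all $L^1$-bounded set-valued martingales, submartingales or supermartingales have nonempty Mosco limits. For $K=X$, separability of $X^*$ is necessary for Wijsman convergence of set-valued martingales and for the strong law of large numbers in the slice topology. Finally, for convex integrands that are integrably bounded on balls, Lévy's theorem holds in the Mosco sense on $K$ if $K$ is an $\aleph_0$-space in its weak topology, as $L^1[0,1]$ is. We prove the converse assuming that every uncountable coanalytic set contains a Cantor set.

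*2020 Mathematics Subject Classification.* Primary 60G48, 28B20; Secondary 46B22, 49J45.

*Key words and phrases.* Random set, convex integrand, conditional expectation, Mosco convergence, slice topology, Radon–Nikodým property.

## 1. Introduction

In stochastic optimization, the constraint set $F(\omega)$ and the cost $\varphi(\omega,x)$ are often observed through an increasing sequence of $\sigma$-fields $\Sigma_n$. One then needs to know whether the conditional expectations $E^{\Sigma_n}F$ and $E^{\Sigma_n}\varphi$ converge to the right limits. For single vectors the answer is classical. Lévy's theorem holds in every Banach space $X$, and all $L^1$-bounded martingales converge exactly when $X$ has the Radon–Nikodým property (Chatterji [5]).

The set-valued theory was developed by, among others, Neveu [18], Hiai–Umegaki [15], Hiai [14], Papageorgiou [19], Choukairi-Dini [6], Hess [12], Wang–Xue [24], Li–Ogura [17] and Couvreux–Hess [7]. Papageorgiou [20] studied conditional expectations of convex integrands and random sets in separable Banach spaces, with convergence theorems as an intended application. As a rule, the infinite-dimensional convergence theorems assume that $X^*$ is separable or impose some form of weak compactness.

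The purpose of this paper is to replace such hypotheses by necessary and sufficient conditions, as Chatterji's theorem does for vectors. We let the random sets range over the closed convex subsets of a fixed closed convex set $K$ in a separable space $X$. This treats the two classical hypotheses together, and it separates conditions that coincide when $K=X$.

In section 3 we prove a dichotomy for Borel families of bounded convex sets. Either countably many functionals describe all members of the family, or a random member has the same integrals as a strictly larger random set. In section 4 we deduce that Lévy's theorem for integrably bounded random sets holds in the Mosco sense exactly when the bounded subsets of $K$ are weakly metrizable. In the slice topology it holds exactly when they are Asplund sets. Here sufficiency follows the arguments of [14] and [7], and the contribution is necessity. We also show that the separability of $X^*$ in the law of large numbers of Hess [13] is necessary.

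In section 5 we show that a set-valued supermartingale whose distance from the origin is $L^1$-bounded has a Mosco limit, possibly empty, in every separable Banach space. The tool is the formula of [20] for support functions in random directions. We then characterize the convergence of $L^1$-bounded processes. In particular, all $L^1$-bounded set-valued submartingales in $X$ have nonempty Mosco limits if and only if $X$ has the Radon–Nikodým property and $X^*$ is separable.

In section 6 we turn to convex integrands that are integrably bounded on balls, and find a different answer. Lévy's theorem holds in the Mosco sense whenever the weak topology of $K$ has a countable network for convergent sequences. It therefore holds in $L^1[0,1]$, where the theorem for sets fails. The general converse is the only result of the paper that uses a set-theoretic hypothesis.

## 2. Preliminaries

Throughout, $X$ is a real separable Banach space with closed unit ball $B$. The dual ball $B^*$ carries the $w^*$-topology, in which it is compact and metrizable. We fix a nonempty closed convex set $K\subseteq X$ and put $K_r=K\cap rB$, where $r$ runs over the positive integers for which this set is nonempty. Probability spaces $(\Omega,\Sigma,\mu)$ are complete, and sub-$\sigma$-fields contain the null sets.

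Let $P_{fc}(K)$ be the family of nonempty closed convex subsets of $K$. Write
$$\sigma(x^*,C)=\sup_{x\in C}\langle x^*,x\rangle,\qquad |C|=\sup_{x\in C}\|x\|.$$
The functions $C\mapsto d(x,C)$ generate a standard Borel structure on $P_{fc}(X)$. There is a sequence of Borel maps from $P_{fc}(X)$ to $X$ whose values at each $C$ form a dense subset of $C$ (see [16], section 12).

A set $D\subseteq X^*$ *supports* $C$ if
$$C=\{x\in X:\langle x^*,x\rangle\le\sigma(x^*,C)\text{ for all }x^*\in D\}.$$
Each single $C\in P_{fc}(X)$ is supported by a countable set, since $X\setminus C$ is Lindelöf.

A *random set in $K$* is a measurable map $F:\Omega\to P_{fc}(K)$. It is *integrably bounded* if $|F|\in L^1$. Its integrable selectors form the set $S_F^1$, and $\int_AF=\{\int_Af:f\in S^1_F\}$. If $S_F^1\neq\emptyset$, then $E^{\Sigma_0}F$ is the $\Sigma_0$-measurable random set whose $\Sigma_0$-measurable integrable selectors form the $L^1$-closure of $\{E^{\Sigma_0}f:f\in S_F^1\}$ (see [15]). It is again a random set in $K$, the tower property holds, and
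$$|E^{\Sigma_0}F|\le E^{\Sigma_0}|F|,\qquad d(x,E^{\Sigma_0}F)\le E^{\Sigma_0}d(x,F).$$
We have $\sigma(x^*,\int_AF)=\int_A\sigma(x^*,F)$. More generally, for every $\Sigma_0$-measurable $u:\Omega\to B^*$,
$$\sigma(u,E^{\Sigma_0}F)=E^{\Sigma_0}\sigma(u,F)\quad\text{a.s.}\tag{1}$$
This is established in the proof of Proposition 10 of [20]. Over $A\in\Sigma_0$, both sides have integral $\sup\{\int_A\langle u,f\rangle:f\in S_F^1\}$.

For $C_n\in P_{fc}(X)$, let $\operatorname{Li}C_n=\{x:d(x,C_n)\to0\}$, and let $w\text{-}\operatorname{Ls}C_n$ be the set of weak limits of sequences $x_k\in C_{n_k}$ with $n_1<n_2<\cdots$. We say that $C_n\to C$

- in the *Mosco* sense if $\operatorname{Li}C_n=w\text{-}\operatorname{Ls}C_n=C$;
- in the *Wijsman* sense if $d(x,C_n)\to d(x,C)$ for all $x\in X$;
- in the *slice* topology if $d(W,C_n)\to d(W,C)$ for all bounded $W\in P_{fc}(X)$, where $d(W,C)=\inf_{x\in W}d(x,C)$.

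In the last two cases $C$ is required to belong to $P_{fc}(X)$. Slice convergence implies the other two (see [3]), and in all three cases $C=\operatorname{Li}C_n$.

Let $\Sigma_n$ increase and generate $\Sigma_\infty$. Lévy's theorem for vectors, applied to a pointwise dense sequence of integrable selectors of $E^{\Sigma_\infty}F$, gives
$$E^{\Sigma_\infty}F\subseteq\operatorname{Li}E^{\Sigma_n}F\quad\text{a.s.}\tag{2}$$
We say that *Lévy's theorem holds in $K$*, for a given mode of convergence, if $E^{\Sigma_n}F\to E^{\Sigma_\infty}F$ a.s. for every probability space, every filtration and every integrably bounded random set $F$ in $K$.

The following properties of $K$ will occur.

- **(A)** For each $r$, $X^*$ is separable for the seminorm $\sup_{x\in K_r}|\langle x^*,x\rangle|$; that is, $K_r$ is an Asplund set.
- **(M)** Each $K_r$ is metrizable in the weak topology.
- **(N)** There is a countable family $\mathcal N$ of subsets of $K$ with the following property. If $y_k\to y$ weakly in $K$ and $U$ is a weak neighborhood of $y$, then some $N\in\mathcal N$ lies in $U$ and contains $y$ and all but finitely many $y_k$.
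- **(R)** Every $L^1$-bounded martingale of vectors with values in $K$ converges a.s. in norm.

For $K=X$ or $K$ bounded, (R) is the Radon–Nikodým property [4, 5]. By Guthrie [11], (N) says that $K$ is an $\aleph_0$-space in the weak topology. Clearly (A) $\Rightarrow$ (M) $\Rightarrow$ (N). For $K=X$, both (A) and (M) mean that $X^*$ is separable. Weakly compact sets have all four properties. The positive cone of $\ell^1$ fails (A) but has (M), since on it the coordinates and their sum generate the norm topology.

Let $\Delta=\{0,1\}^{\mathbb N}$, and let $\mathcal D_n$ be generated by the first $n$ digits. Unless stated otherwise, $\Delta$ carries the fair coin measure and is identified with $[0,1]$. For a finite word $s$, we write $|s|$ for its length, $s\prec t$ if $t$ extends $s$, and $[s]=\{t\in\Delta:s\prec t\}$. We need the following theorem of Stegall [22] (see also [8], section VII.2).

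**Theorem 1.** *If $X^*$ is not separable, then $X^*$ fails the Radon–Nikodým property, and there are a map $u:\Delta\to B^*$ and vectors $x_s\in2B$ such that $|\langle u(t),x_s\rangle-\chi_{[s]}(t)|\le1/8$ for all words $s$ and all $t\in\Delta$.*

We also need the open graph theorem of Feng [9]. Its coanalytic case uses the hypothesis

- **(P)** Every uncountable coanalytic subset of a Polish space contains a Cantor set.

This follows from analytic determinacy, and it is consistent with ZFC if an inaccessible cardinal is. Let $Z$ be a subset of a Polish space, and let $R_0,R_1,\dots$ be relatively open subsets of $Z\times Z$ that miss the diagonal. Call $H\subseteq Z$ *free* if $H\times H$ meets no $R_k$.

**Theorem 2.** *Suppose that $Z$ is analytic, or that $Z$ is coanalytic and (P) holds. If $Z$ is not a countable union of free sets, then it contains a Cantor set any two distinct points of which form, in some order, a pair in $\bigcup_kR_k$.*

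Every nonempty clopen subset $U_s$ of this Cantor set contains arbitrarily small nonempty clopen sets $U_{s0},U_{s1}$ whose product lies in one $R_k$. Iterating, we obtain a continuous map $\zeta:\Delta\to Z$ and integers $k_s$ such that
$$(\zeta(t),\zeta(t'))\in R_{k_s}\quad\text{whenever }s0\prec t\text{ and }s1\prec t'.\tag{3}$$

We close the section with two elementary lemmas.

**Lemma 3.** *Let $C,C_n\in P_{fc}(X)$ and $C\subseteq\operatorname{Li}C_n$. Consider the inequality*
$$\limsup_n\sigma(x^*,C_n)\le\sigma(x^*,C).\tag{4}$$
*(a) If (4) holds on a set that supports $C$, then $C_n\to C$ in the Mosco sense.*

*(b) If $\sup_n|C_n|<\infty$, then $C_n\to C$ in the slice topology if and only if (4) holds for all $x^*\in X^*$.*

*Proof.* If $x\in w\text{-}\operatorname{Ls}C_n$ and (4) holds, then $\langle x^*,x\rangle\le\sigma(x^*,C)$. This gives (a).

For (b), assume (4) for all $x^*$. The inclusion $C\subseteq\operatorname{Li}C_n$ gives $\limsup d(W,C_n)\le d(W,C)$. By separation, some $x^*\in B^*$ satisfies $d(W,C)=\inf_Wx^*-\sigma(x^*,C)$. Then (4) gives $\liminf d(W,C_n)\ge d(W,C)$.

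Conversely, suppose that $\sigma(x^*,C_n)>a>\sigma(x^*,C)$ for infinitely many $n$. Intersect the half-space $\{x^*\ge a\}$ with a closed ball containing all $C_n$. The resulting set $W$ meets infinitely many $C_n$, while $d(W,C)>0$. $\square$

**Lemma 4.** *$K$ has (M) if and only if one countable set $D\subseteq X^*$ supports all bounded members of $P_{fc}(K)$. Such a set $D$ generates the weak topology of each $K_r$.*

*Proof.* If $D$ exists, then the trace on $K_r$ of every closed half-space is closed for the topology generated by $D$. So this topology is the weak topology of $K_r$, which is therefore metrizable.

Conversely, under (M) each $K_r$ is weakly second countable. Hence a countable set $D$ generates the weak topology of every $K_r$. Enlarge $D$ to a countable $\mathbb Q$-linear space that supports every $K_r$. Let $C\in P_{fc}(K_r)$ and $x\notin C$. If $x\notin K_r$, a member of $D$ separates $x$ strictly from $K_r$. If $x\in K_r$, then $x$ is outside the closure of $C$ for the topology generated by $D$, so a finite linear combination of members of $D$ separates $x$ strictly from $C$. Since $C$ is bounded, the coefficients can be taken rational. $\square$

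## 3. A dichotomy for families of convex sets

A probabilistic statement about support functions usually has an exceptional set that depends on the functional. The next theorem shows that a countable set of functionals is the only way to overcome this. The construction in its proof is modeled on that of a divergent martingale in a nondentable set (see [8], section V.3).

**Theorem 5.** *If $Z$ is a standard Borel space and $C,C':Z\to P_{fc}(X)$ are Borel maps whose values lie in a fixed ball, then exactly one of the following holds.*

*(i) There is a countable set $D\subseteq X^*$ such that for every $z\in Z$ some $x^*\in D$ satisfies $\sigma(x^*,C(z))<\sigma(x^*,C'(z))$.*

*(ii) There is a Borel map $\zeta:[0,1)\to Z$ such that for every $x^*\in X^*$,*
$$\sigma(x^*,C'(\zeta(t)))\le\sigma(x^*,C(\zeta(t)))\quad\text{for almost all }t.$$

*Proof.* The two statements are clearly incompatible. Assume that (i) fails.

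Choose Borel maps $c_k,c'_k:Z\to X$ such that $\{c_k(z)\}_k$ and $\{c'_k(z)\}_k$ are dense subsets of $C(z)$ and $C'(z)$. Give $Z$ a complete separable metric that generates its Borel sets and makes all these maps continuous ([16], section 13).

Call a subset of $Z$ *small* if it is covered by countably many sets of the form
$$Z(x^*)=\{z:\sigma(x^*,C(z))<\sigma(x^*,C'(z))\}.$$
By assumption $Z$ is not small. The union of all small open sets is small by the Lindelöf property. Its complement $Z_0$ is thus closed and nonempty, and no nonempty relatively open subset of $Z_0$ is small.

For every such subset $U$ and every $j$, we have
$$0\in\overline{\operatorname{conv}}\{c_k(z)-c'_j(z):z\in U,\ k\in\mathbb N\}.\tag{5}$$
Otherwise some $x^*$ would have negative supremum on this set, and then $U\subseteq Z(x^*)$.

Let $(j_n)_{n\ge0}$ list every index infinitely often. We construct successively finer finite partitions $\mathcal P_n$ of $[0,1)$ into intervals, together with a nonempty relatively open set $U_{n,J}\subseteq Z_0$ for each $J\in\mathcal P_n$. Begin with the trivial partition and the set $Z_0$.

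Given $J\in\mathcal P_n$, use (5) to find finitely many points $z_i\in U_{n,J}$, indices $k_i$ and weights $\lambda_i>0$ with sum $1$ such that
$$\Big\|\sum_i\lambda_i\big(c_{k_i}(z_i)-c'_{j_n}(z_i)\big)\Big\|<2^{-n}.$$
Divide $J$ into intervals $J_i$ of length $\lambda_i|J|$. Let $U_{n+1,J_i}$ be a relatively open neighborhood of $z_i$ of diameter less than $2^{-n}$, with closure in $U_{n,J}$, on which $c_{k_i}-c'_{j_n}$ varies by less than $2^{-n}$.

For each $t$, the sets $U_{n,J}$ with $t\in J\in\mathcal P_n$ have exactly one common point $\zeta(t)$. Let $\mathcal F_n$ be the $\sigma$-field generated by $\mathcal P_n$. The map $\zeta$ is a uniform limit of step functions adapted to these $\sigma$-fields, so it is Borel and $\mathcal F_\infty$-measurable.

Fix $x^*\in B^*$. On $J_i$ we have $\sigma(x^*,C(\zeta))\ge\langle x^*,c_{k_i}(\zeta)\rangle$. Hence
$$E^{\mathcal F_n}\big[\sigma(x^*,C(\zeta))-\langle x^*,c'_{j_n}(\zeta)\rangle\big]\ge-2^{1-n}.$$
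Let $n\to\infty$ through the indices with $j_n=j$. The scalar martingale theorem gives $\sigma(x^*,C(\zeta))\ge\langle x^*,c'_j(\zeta)\rangle$ a.e. Taking the supremum over $j$ proves (ii). $\square$

We will use the theorem in the following form.

**Proposition 6.** *If $\mathcal C$ is a Borel family of bounded members of $P_{fc}(K)$ and no countable set supports all of them, then there are a uniformly bounded random set $F:\Delta\to\mathcal C$, a bounded measurable function $f:\Delta\to X$ and selectors $y_n\in S_F^1$ such that*

*(a) $f(t)\in K\setminus F(t)$ a.e.;*

*(b) for each $x^*\in X^*$, $\langle x^*,f\rangle\le\sigma(x^*,F)$ a.e.;*

*(c) $\|E^{\mathcal D_n}(y_n-f)\|_\infty\le2^{-n}$ for all $n$;*

*(d) $f\in\operatorname{Li}E^{\mathcal D_n}F$ a.e.*

*Proof.* For each $r$, apply Theorem 5 to the Borel set
$$Z_r=\{(C,x)\in\mathcal C\times rB:C\subseteq rB,\ x\notin C\}$$
and the maps $(C,x)\mapsto C$ and $(C,x)\mapsto\{x\}$. If (i) held for all $r$, the union of the resulting countable sets would support every member of $\mathcal C$. So (ii) holds for some $r$.

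Writing $\zeta=(F,f)$, we obtain (b) and $f\notin F$. Since a countable set supports $K$, (b) also gives $f\in K$ a.e.

By (b) and separation, $\int_Af\in\operatorname{cl}\int_AF$ for every measurable $A$. Applying this on the atoms of $\mathcal D_n$ gives (c). Finally, $E^{\mathcal D_n}y_n$ is a selector of $E^{\mathcal D_n}F$ and converges to $f$ a.e., which gives (d). $\square$

*Remark.* Let $K$ be bounded. Take $Z=P_{fc}(K)\setminus\{K\}$, let $C$ be the identity, and let $C'\equiv K$. Then (i) says that $K$ is slicely countably determined in the sense of [1]. Theorem 5 therefore characterizes these sets: $K$ is slicely countably determined if and only if every random set $F$ in $K$ with $\operatorname{cl}\int_\Omega F=K$ equals $K$ a.s.

## 4. Convergence of conditional expectations of random sets

We can now determine the range of validity of Lévy's theorem.

**Theorem 7.** *The following are equivalent.*

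*(a) $K$ has (M).*

*(b) Lévy's theorem holds in $K$ in the Mosco sense.*

*(c) If $F,G$ are integrably bounded random sets in $K$ and $\operatorname{cl}\int_AF=\operatorname{cl}\int_AG$ for all $A\in\Sigma$, then $F=G$ a.s.*

*Proof.* Assume (M), and take $D$ from Lemma 4. By (1), almost surely
$$\sigma(x^*,E^{\Sigma_n}F)\to\sigma(x^*,E^{\Sigma_\infty}F)\quad\text{for all }x^*\in D.\tag{6}$$
Now (2) and Lemma 3(a) give (b). Under the hypothesis of (c), the support functions of $F$ and $G$ agree on $D$ a.s., so $F=G$ a.s.

If (M) fails, then by Lemma 4 we may apply Proposition 6 to the family of all bounded members of $P_{fc}(K)$. Its parts (a) and (d) show that $\operatorname{Li}E^{\mathcal D_n}F\neq F$ a.e. Its part (b) shows that $G=\overline{\operatorname{conv}}(F\cup\{f\})$ has the same closed integrals as $F$, although $G\ne F$ a.e. So both (b) and (c) of the theorem fail. $\square$

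*Remark.* The same proof applies to any Borel family $\mathcal C$ of bounded closed convex sets. Mosco convergence $E^{\Sigma_n}F\to F$ holds for all integrably bounded $\Sigma_\infty$-measurable $F$ with values in $\mathcal C$ if and only if one countable set supports all members of $\mathcal C$. Countable support was used as a sufficient condition by Couvreux–Hess [7].

The slice topology requires strictly more, as the positive cone of $\ell^1$ shows.

**Theorem 8.** *Lévy's theorem holds in $K$ in the slice topology if and only if $K$ has (A).*

*Proof. Sufficiency:* Let $D\subseteq X^*$ be countable and dense for all the seminorms in (A). For almost every $\omega$, (6) holds and all the sets in it lie in one $K_r$, because $\sup_nE^{\Sigma_n}|F|<\infty$ a.s. Then (6) extends to all of $X^*$, and (2) and Lemma 3(b) apply.

*Necessity:* Suppose that (A) fails for $K_r$, and let $(y_k)$ be dense in $K_r$. For rationals $c<c'$, consider the open sets
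$$R_k=\{(x^*,y^*)\in B^*\times B^*:\langle x^*,y_k\rangle<c,\ \langle y^*,y_k\rangle>c'\}.$$
Suppose that for every pair $c<c'$ the ball $B^*$ is a countable union of free sets. Given a rational $\varepsilon>0$, take a common refinement of these covers for the finitely many pairs $(j\varepsilon,(j+1)\varepsilon)$ with $|j|\varepsilon\le r$. Two functionals in the same piece differ by at most $2\varepsilon$ on $K_r$. So the seminorm is separable, a contradiction.

Thus Theorem 2 applies for some $c<c'$. By (3), there are a map $u:\Delta\to B^*$ and points $y_s\in K_r$ with
$$\langle u(t),y_s\rangle<c\ \text{ if }s0\prec t,\qquad\langle u(t),y_s\rangle>c'\ \text{ if }s1\prec t.$$
Discard the null set of eventually constant $t$, and put
$$F(t)=\overline{\operatorname{conv}}\{y_s:s0\prec t\}.$$

Fix $t$ and let $\gamma=\sigma(u(t),F(t))$, so that $\gamma\le c$. Choose a word $a$ with $a0\prec t$ and $\langle u(t),y_a\rangle>\gamma-(c'-c)/2$. Suppose that $s1\prec t$ and $n=|s|>|a|$. The function equal to $y_s$ on $[s0]$ and to $y_a$ on $[s1]$ is a selector of $F$ on $[s]$. Therefore $(y_s+y_a)/2\in E^{\mathcal D_n}F(t)$, and
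$$\sigma(u(t),E^{\mathcal D_n}F(t))\ge\gamma+(c'-c)/4.$$
This happens for infinitely many $n$. By Lemma 3(b), $E^{\mathcal D_n}F(t)$ does not converge to $F(t)$ in the slice topology. $\square$

For $K=X$ we can say more. Statement (b) below concerns only the given norm and does not prescribe the limit.

**Theorem 9.** *The following are equivalent.*

*(a) $X^*$ is separable.*

*(b) For every uniformly bounded random set $F:\Delta\to P_{fc}(X)$, the sequence $E^{\mathcal D_n}F$ has a Wijsman limit a.e.*

*(c) For all independent, identically distributed, integrably bounded random sets $F_1,F_2,\dots$ in $X$,*
$$\tfrac1n\operatorname{cl}(F_1+\dots+F_n)\to\operatorname{cl}\int_\Omega F_1\quad\text{a.s. in the slice topology.}$$

*Proof.* Theorem 8 gives (a) $\Rightarrow$ (b), and (a) $\Rightarrow$ (c) is due to Hess [13]. Assume that $X^*$ is not separable, and take $u$ and $x_s$ from Theorem 1.

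*Failure of (b).* Since $X$ is not reflexive, there is $z\in X^{**}\setminus X$ with $\|z\|\le1$. For each $x$ in a countable dense subset of $X$, choose $x^*\in B^*$ with $(z-x)(x^*)>d(z,X)/2$. Let $D=\{x_1^*,x_2^*,\dots\}$ be a countable $\mathbb Q$-linear space that contains these functionals and separates the points of $X$. Then no element of $X$ agrees with $z$ on $D$. By Goldstine's theorem, there are $e_n\in B$ that converge to $z$ pointwise on $D$.

Define words $a_s$ inductively, starting from the empty word. Given $a_s$, the pigeonhole principle yields two distinct extensions $a_{s0},a_{s1}$ of $a_s$, of equal length, such that
$$|\langle x_j^*,x_{a_{s0}}-x_{a_{s1}}\rangle|\le2^{-|s|}\qquad(j\le|s|).$$
If $|s|=n$, $i\in\{0,1\}$ and $si\prec t$, put
$$v_n(t)=e_n+4\big(x_{a_{si}}-x_{a_{s(1-i)}}\big).$$
Let $F(t)=\overline{\operatorname{conv}}\{v_n(t):n\ge0\}$.

Since $E^{\mathcal D_n}v_n=e_n$, we have $d(0,E^{\mathcal D_n}F)\le1$. On the other hand, let $\hat t\in\Delta$ extend all the words $a_s$ with $s\prec t$. Then $\langle u(\hat t),v_n(t)\rangle\ge-1+3=2$ for all $n$, so $d(0,F(t))\ge2$. Thus $F(t)$ is not a Wijsman limit of $E^{\mathcal D_n}F(t)$.

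We claim that $D$ supports $F(t)$. Regard $X$ and $z$ as lying in $\mathbb R^D$, where $v_n(t)\to z$. The set
$$Q=\Big\{\sum_n\lambda_nv_n(t)+\lambda_\infty z:\ \lambda_n,\lambda_\infty\ge0,\ \sum_n\lambda_n+\lambda_\infty=1\Big\}$$
is compact and convex, being a continuous affine image of the probability measures on $\mathbb N\cup\{\infty\}$. Let $x\in X$ satisfy $\langle x^*,x\rangle\le\sigma(x^*,F(t))$ for all $x^*\in D$. Then $x\in Q$, since otherwise a finite rational combination of members of $D$ would separate $x$ strictly from $Q$. The coefficient $\lambda_\infty$ of $x$ must vanish, because $z$ agrees on $D$ with no element of $X$. Hence $x\in F(t)$, which proves the claim.

By (1), (2) and Lemma 3(a), $\operatorname{Li}E^{\mathcal D_n}F=F$ a.e. So $F(t)$ is the only possible Wijsman limit, and a.e. there is none.

*Failure of (c).* Extend each word $s$ by $|s|+3$ independent fair digits to a random word $\tilde s$. Put
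$$F=\overline{\operatorname{conv}}\{x_{\tilde s}:s\text{ a word}\},\qquad U=\bigcup_s[\tilde s].$$
The set $U$ is always open and dense in $\Delta$. A fixed $t$ belongs to $U$ with probability at most $\sum_{n\ge0}2^{-n-3}=1/4$. Since $|\sigma(u(t),F)-\chi_U(t)|\le1/8$, we get
$$\sigma\Big(u(t),\operatorname{cl}\int_\Omega F\Big)\le3/8\quad\text{for every }t\in\Delta.$$

Take independent copies $(F_i,U_i)$. For every sample, Baire's theorem provides a point $t\in\bigcap_iU_i$. For this $t$,
$$\sigma\big(u(t),\tfrac1n\operatorname{cl}(F_1+\dots+F_n)\big)\ge7/8\quad\text{for all }n.$$
By Lemma 3(b), the convergence in (c) fails for every sample. $\square$

*Remark.* Laws of large numbers without assumptions on $X^*$ are given in [13], [14] and [23]. By Theorem 9, when $X^*$ is not separable no such law can give convergence of all the distances $d(W,\cdot)$ outside a single null set.

## 5. Set-valued martingales

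An adapted sequence of random sets $F_n$ with $S^1_{F_n}\ne\emptyset$ is a *submartingale* if $F_n\subseteq E^{\Sigma_n}F_{n+1}$ a.s., a *supermartingale* if the reverse inclusion holds, and a *martingale* if both hold. It is *$L^1$-bounded* if $\sup_n\int_\Omega|F_n|<\infty$.

Although Lévy's theorem can fail, the next result shows that a Mosco limit always exists. Its proof adapts Neveu's argument on suprema of submartingales [18], with the fixed functionals replaced by adapted ones by means of (1). The sets may be unbounded.

**Theorem 10.** *If $(F_n)$ is a supermartingale in $X$ and $\sup_n\int_\Omega d(0,F_n)<\infty$, then $w\text{-}\operatorname{Ls}F_n=\operatorname{Li}F_n$ a.s.*

*Proof.* Fix $x\in X$ and put $d_n=d(x,F_n)$. Then
$$d_n\le d(x,E^{\Sigma_n}F_{n+1})\le E^{\Sigma_n}d_{n+1}.$$
So $(d_n)$ is an $L^1$-bounded submartingale, with an a.s. limit $d_\infty$.

By separation and Aumann's selection theorem, there is a $\Sigma_n$-measurable $u_n:\Omega\to B^*$ with $d_n=\langle u_n,x\rangle-\sigma(u_n,F_n)$. For $m\ge n$ put
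$$M^n_m=\langle u_n,x\rangle-\sigma(u_n,F_m).$$
Then $M_n^n=d_n$ and $M_m^n\le d_m$. By (1),
$$E^{\Sigma_m}\sigma(u_n,F_{m+1})=\sigma(u_n,E^{\Sigma_m}F_{m+1})\le\sigma(u_n,F_m).$$
It follows by induction that $(M^n_m)_{m\ge n}$ is an integrable submartingale. Its positive parts are $L^1$-bounded, so it has an a.s. limit $M^n_\infty\le d_\infty$. Fatou's lemma gives
$$\int_\Omega(d_\infty-M^n_\infty)\le\sup_m\int_\Omega d_m-\int_\Omega d_n.$$
The right side tends to $0$. Hence $\sup_nM^n_\infty=d_\infty$ a.s.

Fix $\omega$ for which these conclusions hold for every $x$ in a countable dense set, and let $y\in w\text{-}\operatorname{Ls}F_m(\omega)$. For each such $x$ and each $n$, we have $\langle u_n,y\rangle\le\lim_m\sigma(u_n,F_m)$. Therefore
$$M^n_\infty\le\langle u_n,x-y\rangle\le\|x-y\|.$$
Thus $\lim_md(x,F_m)\le\|x-y\|$, and so $\limsup_md(y,F_m)\le2\|x-y\|$. Letting $x\to y$ gives $y\in\operatorname{Li}F_m(\omega)$. $\square$

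For submartingales we use the familiar method of martingale selectors (cf. [12], [17]).

**Lemma 11.** *If $K$ has (R) and $(F_n)_{n\ge1}$ is an $L^1$-bounded submartingale in $K$, then a.s. $\sup_n|F_n|<\infty$ and $L=\operatorname{Li}F_n\ne\emptyset$. Moreover, for each $x^*\in X^*$, $\sigma(x^*,F_n)\to\sigma(x^*,L)$ a.s.*

*Proof.* Let $x^*\in B^*$. Both $|F_n|$ and $\sigma(x^*,F_n)$ are $L^1$-bounded submartingales, so both converge a.s. Put
$$h=\lim_n\sigma(x^*,F_n),\qquad\alpha=\sup_n\int_\Omega\sigma(x^*,F_n).$$

Given $\varepsilon>0$, choose $n$ and a $\Sigma_n$-measurable selector $f_n$ of $F_n$ with $\int_\Omega\langle x^*,f_n\rangle>\alpha-\varepsilon$. For $m\ge n$, choose inductively a $\Sigma_{m+1}$-measurable selector $f_{m+1}$ of $F_{m+1}$ with
$$\|E^{\Sigma_m}f_{m+1}-f_m\|_1\le\varepsilon2^{-m}.$$
The $L^1$-limits $g_m=\lim_kE^{\Sigma_m}f_k$ form an $L^1$-bounded martingale with values in $K$, and $\|g_m-f_m\|_1\le\varepsilon2^{1-m}$. By (R), $f_m$ converges a.s. to some $f$, and $f\in L$ a.s.

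Since $\int_\Omega\langle x^*,f_m\rangle\ge\alpha-2\varepsilon$, Fatou's lemma gives $\int_\Omega(h-\langle x^*,f\rangle)\le2\varepsilon$. Also $\langle x^*,f\rangle\le\sigma(x^*,L)\le h$. As $\varepsilon$ is arbitrary, $\sigma(x^*,L)=h$ a.s. $\square$

We come to the set-valued counterpart of Chatterji's theorem.

**Theorem 12.** *(a) Every $L^1$-bounded martingale in $K$ has a.s. a nonempty Mosco limit if and only if $K$ has (R).*

*(b) Every $L^1$-bounded submartingale in $K$ has a.s. a nonempty Mosco limit if and only if $K$ has (R) and (M).*

*(c) Every $L^1$-bounded submartingale in $K$ converges a.s. in the slice topology if and only if $K$ has (R) and (A).*

*(d) Every $L^1$-bounded supermartingale in $K$ has a.s. a nonempty Mosco limit if and only if every $K_r$ is weakly compact.*

*Proof. Sufficiency:* Part (a) follows from Theorem 10 and Lemma 11. Part (b) follows from Lemmas 11, 4 and 3(a). For (c), apply Lemma 11 to a countable set of functionals that is dense for all the seminorms in (A), and then use Lemma 3(b). In (d), the sequence $d(0,F_n)$ is a.s. bounded, so $w\text{-}\operatorname{Ls}F_n\neq\emptyset$ and Theorem 10 applies.

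*Necessity:* Martingales of singletons show that (R) is necessary in (a), (b) and (c).

To finish (b), suppose that (M) fails, and take $F$, $f$ and $y_n$ from Proposition 6. Choose $m_1<m_2<\cdots$ inductively so that the functions $w_n=E^{\mathcal D_{m_{n+1}}}y_{m_n}$ satisfy
$$\sum_n\|w_n-y_{m_n}\|_1<\int_\Delta d(f,F).\tag{7}$$
Put $v_n=E^{\mathcal D_{m_{n+1}}}w_{n+1}=E^{\mathcal D_{m_{n+1}}}y_{m_{n+1}}$. By Proposition 6(c), $v_n\to f$ a.e. Define
$$G_{2n}=\operatorname{conv}\{w_1,\dots,w_n\},\qquad G_{2n+1}=\operatorname{conv}\{w_1,\dots,w_n,v_n\},$$
and let $\Sigma_{2n}=\Sigma_{2n+1}=\mathcal D_{m_{n+1}}$. Each function listed in the definition of $G_k$ is the $\Sigma_k$-conditional expectation of a selector of $G_{k+1}$. So $(G_k)_{k\ge2}$ is a uniformly bounded submartingale in $K$.

We have $d(f,G_{2n+1})\to0$ a.e., whereas for all $n$
$$d(f,G_{2n})\ge d(f,F)-\sup_j\|w_j-y_{m_j}\|.$$
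By (7), the right side is positive on a set of positive measure. On that set $f\in w\text{-}\operatorname{Ls}G_k\setminus\operatorname{Li}G_k$ a.e., so there is no Mosco limit.

Slice convergence in (c) implies (M), by (b). Theorem 7 then identifies the slice limit of $E^{\Sigma_n}F$ as $E^{\Sigma_\infty}F$, and Theorem 8 gives (A).

Finally, suppose that some $K_r$ is not weakly compact. By Šmulian's theorem it contains a decreasing sequence of nonempty closed convex sets with empty intersection. This is a deterministic supermartingale with empty Mosco limit. $\square$

*Remark.* (1) Sufficient conditions of these types are found in [12], [17] and [24]. We claim no priority for (a) and (d), which are included for comparison. The main points are the necessity of (M) in (b) and of (A) in (c).

(2) In $\ell^1$, every $L^1$-bounded set-valued martingale has a nonempty Mosco limit, yet a uniformly bounded submartingale of polytopes can diverge.

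(3) By Theorems 9 and 12(c), and by considering singletons, all $L^1$-bounded set-valued martingales in $X$ converge in the Wijsman sense if and only if $X$ has the Radon–Nikodým property and $X^*$ is separable.

## 6. Convex integrands and integral functionals

Let $\varphi:\Omega\times X\to\mathbb R$ be measurable in $\omega$, and convex and continuous in $x$. We say that $\varphi$ is *integrably bounded on balls* if $\sup_{x\in rB}|\varphi(\cdot,x)|\in L^1$ for every $r$. Such an integrand is Lipschitz on each ball, with an integrable constant. Hence the functions $E^{\Sigma_0}\varphi(\cdot,x)$ have a version that is convex and continuous in $x$. This is the conditional expectation $E^{\Sigma_0}\varphi$ of [20], section 5.

Conditional expectation of integrands is a different operation from conditional expectation of sets. Proposition 11 of [20] identifies the two through indicator functions, but it does not hold as stated. If $\Sigma_0$ is trivial and $F=\{f\}$ with $f$ not a.s. constant, the conditional expectation of the indicator of $F$ is identically $+\infty$. As we now show, the two operations also obey different convergence theorems.

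We say that $\varphi_n\to\varphi$ *in the Mosco sense on $K$* if every $y\in K$ is a norm limit of points $y_n\in K$ with $\varphi_n(y_n)\to\varphi(y)$, and
$$\liminf_k\varphi_{n_k}(y_k)\ge\varphi(y)\tag{8}$$
whenever $n_1<n_2<\cdots$ and $y_k\to y$ weakly in $K$. We say that *Lévy's theorem for integrands holds on $K$* if $E^{\Sigma_n}\varphi\to E^{\Sigma_\infty}\varphi$ a.s. in this sense, for every probability space, every filtration and every convex integrand that is integrably bounded on balls.

**Theorem 13.** *(a) If $K$ has (N), then Lévy's theorem for integrands holds on $K$.*

*(b) If (P) holds, then the converse is true.*

*(c) If $X$ contains no copy of $\ell^1$, then, without assuming (P), Lévy's theorem for integrands holds on $X$ if and only if $X^*$ is separable.*

*Proof.* (a) Write $\varphi_n=E^{\Sigma_n}\varphi$ for $n\le\infty$. Weakly convergent sequences are bounded, so after intersecting with balls we may assume that the members of $\mathcal N$ are bounded and nonempty.

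For $N\in\mathcal N$, put $m_N(\omega)=\inf_{x\in N}\varphi_\infty(\omega,x)$. This infimum can be taken over a countable dense subset of $N$. Hence $m_N$ is integrable and $\Sigma_\infty$-measurable. Outside one null set, for all $N\in\mathcal N$ we have
$$\inf_{x\in N}\varphi_n(\omega,x)\ge E^{\Sigma_n}m_N(\omega)\to m_N(\omega),\tag{9}$$
and $\varphi_n(\omega,x)\to\varphi_\infty(\omega,x)$ for all $x$ in a countable dense subset of $K$.

Fix such an $\omega$. The last convergence, the continuity of $\varphi_\infty(\omega,\cdot)$ and a diagonal argument give the first requirement of Mosco convergence. Next, let $y_k\to y$ weakly in $K$ and let $a<\varphi_\infty(\omega,y)$. The set $\{\varphi_\infty(\omega,\cdot)>a\}$ is weakly open. So some $N\in\mathcal N$ contains all but finitely many $y_k$ and satisfies $m_N(\omega)\ge a$. By (9), $\liminf_k\varphi_{n_k}(\omega,y_k)\ge a$. This proves (8).

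(b) Fix $r$ and rationals $c<c'$. Let $Z$ consist of all $z=(x^*,y_0,y_1,\dots)\in B^*\times K_r^{\mathbb N}$ such that $y_k\to y_0$ weakly and $\langle x^*,y_k\rangle\ge c'$ for all $k\ge0$. Weak convergence is a Borel condition preceded by a universal quantifier over $B^*$, so $Z$ is coanalytic. Denote the coordinates of $z$ by $x^*(z)$ and $y_k(z)$. The sets
$$R_k=\{(z,z')\in Z\times Z:\langle x^*(z'),y_k(z)\rangle<c\}$$
are relatively open and miss the diagonal.

Suppose that for all $r,c,c'$ the set $Z$ is a countable union of free sets $H$. Put
$$N_H=\{y_k(z):z\in H,\ k\ge0\}.$$
Let $y_k\to y$ weakly in $K$, let $x^*\in B^*$, and let $c<c'<\langle x^*,y\rangle$ with $c,c'$ rational. For large $r$, the functional $x^*$, the point $y$ and a tail of $(y_k)$ form an element of $Z$, hence of some $H$. The set $N_H$ contains $y$ and this tail, and $x^*\ge c$ on $N_H$ because $H$ is free. Every weak neighborhood of $y$ contains a finite intersection of such half-spaces $\{x^*\ge c\}$. So the finite intersections of the sets $N_H$ witness (N).

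If (N) fails, Theorem 2 therefore applies for some $r,c,c'$. Take $\zeta$ and $k_s$ as in (3), and write $\zeta(t)=(u(t),y_0(t),y_1(t),\dots)$. Choose $p\in(0,1)$ so small that
$$c''=pr+(1-p)c<c'.$$
Give $\Delta$ the product measure in which the digit $0$ has probability $p$, and let $\varphi(t,x)=\langle u(t),x\rangle$. If $|s|=n$ and $s\prec t$, then $\varphi_n(t,x)=E^{\mathcal D_n}\varphi(t,x)$ is the average of $\langle u(\cdot),x\rangle$ over $[s]$.

Fix $t$ with infinitely many zeros, which is the case for almost every $t$. If $s0\prec t$, then (3) gives $\langle u(t'),y_{k_s}(t)\rangle<c$ for all $t'\in[s1]$. Consequently
$$\varphi_{|s|}(t,y_{k_s}(t))\le c''<c'\le\varphi(t,y_0(t)).\tag{10}$$
For fixed $k$, the continuity of $u$ gives $\varphi_n(t,y_k(t))\to\varphi(t,y_k(t))\ge c'$. So each $k$ occurs only finitely often among the $k_s$ with $s0\prec t$. Along these words, $y_{k_s}(t)\to y_0(t)$ weakly, and (10) contradicts (8).

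(c) If $X^*$ is separable, then $X$ has (N) and (a) applies. Otherwise, by Theorem 1, there is a uniformly bounded martingale $(u_n)$ in $X^*$ that diverges in norm on a set of positive measure. Since $X$ is separable, $u_n$ has a.s. a $w^*$-limit $u$. The integrand $\varphi=\langle u,\cdot\rangle$ satisfies $E^{\Sigma_n}\varphi=\langle u_n,\cdot\rangle$.

At a point where $u_n\to u$ in the $w^*$-topology but not in norm, choose $\delta>0$, indices $n_k$ and vectors $x_k\in B$ with $\langle u_{n_k}-u,x_k\rangle<-\delta$. By Rosenthal's $\ell^1$ theorem we may assume that $(x_k)$ is weakly Cauchy. Passing to a further subsequence, we may also assume that $|\langle u_{n_{k+1}}-u,x_k\rangle|<\delta/2$. Then $y_k=x_{k+1}-x_k$ tends weakly to $0$, while
$$\limsup_k\langle u_{n_{k+1}},y_k\rangle\le-\delta/2.$$
So (8) fails on a set of positive measure. $\square$

*Remark.* (1) Banach spaces with property (N) are studied in [21] and [10]. They include $L^1[0,1]$. Indeed, let $W$ be the unit ball of $L^\infty[0,1]$, which is weakly compact and metrizable in $L^1[0,1]$. By uniform integrability, for each $\varepsilon>0$ a weakly convergent sequence and its limit lie in some $nW+\varepsilon B$. One may therefore take for $\mathcal N$ the finite intersections of sets $V+\varepsilon B$, where $\varepsilon$ is rational and $V$ is a finite union of members of a countable weak base of some $nW$. Thus in $L^1[0,1]$ Lévy's theorem holds for integrands, although by Theorem 7 it fails for sets.

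(2) In $C[0,1]$ it fails for $\varphi(t,x)=x(t)$. Let $J_n$ be the dyadic interval of order $n$ containing $t$. Choose $y_n\in B$ supported in $J_n\setminus J_{n+1}$, with average at most $-1/4$ over $J_n$. Then $y_n\to0$ weakly, and (8) is violated.

(3) We do not know whether (P) can be removed from (b). A related hypothesis, analytic determinacy, is used in [2] to classify the families of weakly compact sets in separable Banach spaces.

Finally, property (M) also governs Tonelli's lower semicontinuity theorem for the functionals $I_\varphi(f)=\int_0^1\varphi(t,f(t))\,dt$. Recall that a *normal convex integrand* is jointly measurable, and proper, convex and lower semicontinuous in $x$.

**Theorem 14.** *If $K$ is bounded, then the following are equivalent.*

*(a) $K$ has (M).*

*(b) For every normal convex integrand $\varphi:[0,1]\times X\to[0,+\infty]$, we have $I_\varphi(f)\le\liminf_nI_\varphi(f_n)$ whenever $f_n,f:[0,1]\to K$ are measurable and $\int_0^tf_n\to\int_0^tf$ in norm, uniformly in $t$.*

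*Proof.* Assume (a). Let $x_1^*,x_2^*,\dots\in B^*$ generate the weak topology of $K$, and define $T:X\to\ell^2$ by $Tx=(2^{-j}\langle x_j^*,x\rangle)_j$. Pass to a subsequence along which $I_\varphi(f_n)$ tends to its lower limit.

The sequence $Tf_n$ is bounded in $L^2([0,1],\ell^2)$ and converges to $Tf$ against step functions, hence weakly. By Mazur's lemma there are $g_n\in\operatorname{conv}\{f_m:m\ge n\}$ with $Tg_n\to Tf$ a.e. Since $g_n$ and $f$ take values in $K$, it follows that $g_n(t)\to f(t)$ weakly a.e. Weak lower semicontinuity of $\varphi(t,\cdot)$, Fatou's lemma and convexity give
$$I_\varphi(f)\le\liminf_nI_\varphi(g_n)\le\lim_nI_\varphi(f_n).$$

If (a) fails, take $F$, $f$ and $y_n$ from Proposition 6, and put $\varphi(t,x)=d(x,F(t))$. By part (c) of that proposition,
$$\sup_t\Big\|\int_0^t(y_n-f)\Big\|\le(1+2|K|)2^{-n}.$$
But $I_\varphi(y_n)=0$ for all $n$, while $I_\varphi(f)>0$. So (b) fails. $\square$
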